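# Transverse-field chaos and dense level crossings in random $k$-SAT at large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study satisfiable random $k$-SAT in a transverse field $\Gamma$ below a small constant, for large fixed $k$ and clause densities between $(\frac12+\epsilon)2^k\ln2$ and $2^k\ln 2-k$. We prove that no cluster of low-energy configurations is nearly optimal at two different fixed values of the field. Hence every interval of such fields contains an exponentially small gap, and at every fixed $\Gamma>0$ in this range the ground state lies at extensive distance from all solutions. Annealing in subexponential time therefore fails even when it starts from this exact ground state. We also prove that the Gibbs state condenses on polynomially many clusters at temperatures below a multiple of $\Gamma$.

---

The quantum adiabatic algorithm [1] looks for a minimum of a cost function $H_P$ by following the ground state of $H_P-\Gamma\sum_iX_i$ while the transverse field $\Gamma$ is lowered to zero. The standard test case is random $k$-SAT, where $H_P$ counts the violated clauses among $\alpha N$ random clauses on $N$ variables. For large $k$ and high enough density, its solutions form many distant clusters [2], and the uniform measure on them is predicted to condense on a few clusters only just below the satisfiability threshold [3]. Tunneling between clusters is exponentially slow. The fate of the algorithm thus depends on which cluster holds the ground state, and on whether this cluster changes with $\Gamma$.

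Perturbative arguments predicted level crossings between distant local minima at small fields [4]. Knysh and Smelyanskiy [5] objected that these arguments neglect the exponential degeneracy of typical instances, and left open what happens at fields of order one. Foini, Semerjian and Zamponi [6] included the degeneracy in a toy model whose clusters are independent random subcubes. In their model the field trades classical energy for cluster size. This produces a continuum of crossings, and a condensation that sets in at any $\Gamma>0$.

Bapst, Semerjian and Zamponi [7] asked whether the crossings of a genuine optimization problem stay isolated or accumulate in this way, and gave cavity and Monte Carlo evidence of accumulation for coloring. Rigorous work has described the spectrum of the quantum random energy model [8], and has shown that extensive barriers trap eigenstates [9] and driven states [10]. We know of no proof of the picture of [6] for a random constraint satisfaction problem.

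In this paper we prove its weak-field part for random $k$-SAT with $k$ large, in the upper half of the satisfiable phase. We find that the ground state is chaotic in the field, in the sense used for temperature and disorder in spin glasses [11]: a cluster that is optimal at one field loses by an extensive energy at any other. The proof does not compute the cluster energies. It has three steps.

*i)* At $\Gamma>0$, few clusters compete for the ground state.

*ii)* Pinning a small random fraction of the variables replaces all of these competitors.

*iii)* A random formula contains many trees that are almost invisible at one field and pin a variable at another. A change of field is therefore a change of disorder.

### Model and results.—

The formula $\Phi$ has $\lfloor\alpha N\rfloor$ clauses, each made of $k$ independent uniform literals. With probability bounded below no clause repeats a variable, so the theorems also hold if repetitions are forbidden. Throughout, $a\in(\frac12,1)$ is fixed, $k\ge k_0(a)$, and
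$$a\,2^k\ln2\le\alpha\le2^k\ln2-k. \tag{1}$$
"W.h.p." means with probability tending to one as $N\to\infty$, and $o_k(1)$ denotes a quantity that vanishes as $k\to\infty$. We import one result on $k$-SAT: the formula is satisfiable w.h.p. if $\alpha<2^k\ln2-\frac{k+1}2\ln2-1-o_k(1)$ [12]. This covers (1).

For $x\in\{\pm1\}^N$, let $H_P(x)$ be the number of violated clauses, and set
$$H(\Gamma)=H_P-\Gamma\sum_iX_i ,$$
where $X_i$ flips spin $i$. Its eigenvalues are $E_0(\Gamma)\le E_1(\Gamma)\le\cdots$. For a set $B$ of configurations, $E(B,\Gamma)$ is the lowest eigenvalue of $H(\Gamma)$ restricted to $\ell^2(B)$. The *excess energy* of $B$ is
$$\Delta(B,\Gamma)=E(B,\Gamma)-E_0(\Gamma).$$

Lemma 1 below supplies constants $\theta,d_2>0$ and $\lambda>1$ that depend only on $a$. Put
$$d_1=\lambda/k,\qquad \Gamma_0=\theta/32,\qquad \kappa=k2^{k+3},$$
and take $k$ so large that $7d_1<d_2$. A configuration is *low* if $H_P\le\theta N$. A formula is *clustered* if no two low configurations have Hamming distance in $(d_1N,d_2N]$, which holds w.h.p. The low configurations then split into *clusters* of diameter at most $d_1N$, at mutual distances above $d_2N$.

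**Theorem 1 (chaos).** *Fix $0\le\Gamma_1<\Gamma_2\le\Gamma_0$. There is $c>0$ such that w.h.p. no cluster $A$ has both $\Delta(A,\Gamma_1)\le cN$ and $\Delta(A,\Gamma_2)\le cN$.*

**Theorem 2 (level crossings).** *There is $c_*=c_*(a,k,\alpha)>0$ such that, for any fixed $0<\Gamma_1<\Gamma_2\le\Gamma_0$, w.h.p.:*

*i) $E_1(\Gamma)-E_0(\Gamma)\le e^{-c_*N}$ for some $\Gamma\in[\Gamma_1,\Gamma_2]$;*

*ii) if the ground states at $\Gamma_1$ and $\Gamma_2$ are measured in the computational basis, then with probability at least $1-e^{-c_*N}$ the two outcomes are farther than $d_2N$ from each other and from every solution.*

Call a *schedule* a continuous, piecewise $C^1$ family $H_t=H_P+\sum_ih_i(t)$, where $h_i(t)$ is Hermitian and acts on spin $i$, with
$$\|h_i(t)\|\le\Gamma_0,\qquad \int\max_i\|\dot h_i(t)\|\,dt\le2\Gamma_0 .$$
This includes every monotone decrease of the field to zero from a value at most $\Gamma_0$. The $h_i$ may depend on the formula.

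**Theorem 3 (annealing).** *Fix $\Gamma\in(0,\Gamma_0]$ and times $t_N\ge N$ with $\ln t_N=o(N)$. There is $c>0$ such that w.h.p. the following holds for every schedule with $H_0=H(\Gamma)$ and duration at most $t_N$. If the evolution starts in the ground state of $H(\Gamma)$, a final measurement gives a configuration with $H_P\le cN$ with probability at most $1/t_N$.*

**Theorem 4 (condensation).** *Let $p_A$ be the weight of cluster $A$ in the Gibbs state at temperature $T$.*

*i) Fix $\Gamma\in(0,\Gamma_0]$ and $0\le T\le\Gamma/(2\kappa)$. W.h.p. $1-\sum_Ap_A$ is exponentially small, and $-\sum_Ap_A\ln p_A=O(\ln N)$.*

*ii) Suppose also that $\alpha\le a'2^k\ln2$, with $a'<1$ and $k\ge k_0(a,a')$. At $\Gamma=0$, w.h.p. $\max_Ap_A$ is exponentially small for all $T\ge0$.*

### The classical landscape.—

Most estimates are made in the Poisson ensemble. There each of the $(2N)^k$ *types* (ordered $k$-tuples of literals) occurs an independent Poisson number of times, with mean $\mu=\alpha N/(2N)^k$. The original ensemble is recovered by conditioning on the number of clauses, an event of probability of order $N^{-1/2}$. Events of Poisson probability $o(N^{-1/2})$ are therefore negligible.

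Put $\gamma=k^{-2}$. For a set $V$ of variables, $\Phi_V$ is the Poisson formula formed by the clauses inside $V$. The thresholds $\theta N,d_1N,d_2N$ always refer to $N$, not to $|V|$. We write $H_2$ for the binary entropy in nats, and take $N$ large.

The next lemma adapts the first-moment arguments for clustering and freezing of [2]. Its first two parts are an ensemble overlap gap property in the sense of [13].

**Lemma 1.** *There are $\theta,d_2,c_0\in(0,\frac12)$ and $\lambda>1$, depending only on $a$, with the following property. Let $|V|\ge(1-2\gamma)N$ and $\Psi=\Phi_V$. Fix a set $R$ of literals, possibly empty, and obtain $\Psi'$ from $\Psi$ by resampling all types that contain a literal of $R$. Each of the following has probability at least $1-e^{-c_0N}$.*

*i) No $x$ low for $\Psi$ and $x'$ low for $\Psi'$ have distance in $(d_1N,d_2N]$.*

*ii) If $R$ misses at most $|V|/2$ of the $2|V|$ literals, no such pair has distance at most $d_2N$.*

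*iii) For every set $\mathcal D$ of at most $\theta N$ clauses, every set of solutions of $\Psi\setminus\mathcal D$ of diameter at most $d_1N$ is constant on all but $d_1N$ variables.*

*Proof.* Choose $\epsilon_0\in(0,\frac14)$ with $t:=a(2-3\epsilon_0)\ln2>\ln2$, and let $\lambda=\ln(1/\epsilon_0)$. A Poisson variable of mean at least $tN$ is at most $2\theta N$ with probability at most $\exp[-N(t-2\theta\ln\frac{et}{2\theta})]$. For small $\theta,d_2,c_0$ we therefore have:

$(*)$ Any $2^Ne^{H_2(d_2)N}$ Poisson variables with means at least $tN$ all exceed $2\theta N$, with probability at least $1-e^{-c_0N}$.

A configuration violates one type for each $k$-tuple of variables. These types have total intensity $\nu N=\mu|V|^k$, and $(2-2\epsilon_0)\nu\ge t$ for $k$ large.

For *i)* and *ii)*, count the clauses of $\Psi$ violated by $x$ and those of $\Psi'$ violated by $x'$, with shared clauses counted once. The count is Poisson with mean $(2-f)\nu N$. Here $f$ is the fraction of the types violated by $x$ that are also violated by $x'$ and are not resampled. In case *i)*, $f\le(1-d_1)^k\le\epsilon_0$. In case *ii)*, $f\le2^{-k}\le\epsilon_0$. If both configurations are low, the count is at most $2\theta N$, so $(*)$ gives both claims.

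For *iii)*, suppose that solutions $x,x_1,x_2,\dots$ form a counterexample. Let $U_j$ be the set of variables where one of $x_1,\dots,x_j$ differs from $x$. Stop at the first $j$ with $|U_j|>d_1N$; then $|U_j|\le2d_1N$.

Put $\xi=\epsilon_0/(2\lambda)$, and extract a subchain $\emptyset=V_0\subset\dots\subset V_m$ ending at this last set. At each step, advance as far as possible while adding at most $\xi N/k$ variables (a short step). If no advance is possible, advance by one index (a long step). Two successive steps add more than $\xi N/k$ variables, so $m\le4\lambda/\xi+1$.

Let $B_l=V_l\setminus V_{l-1}$. Take a $k$-tuple of variables meeting $V_m$, and let $B_l$ be the first block that it meets. Call the tuple *good* if step $l$ is long, or if exactly one of its positions lies in $B_l$. On a good tuple, some $x_j$ coincides with $x$ flipped on $B_l$: take the index $j$ at which the tuple's variables in $B_l$ enter $U_j$. Each good tuple thus carries a second type violated by one of our solutions. The fraction of good tuples is at least
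$$1-e^{-\lambda}-\tfrac12\sum_{l\ \rm short}\big(k|B_l|/|V|\big)^2\ge1-\epsilon_0-2\lambda\xi=1-2\epsilon_0 .$$

We have found a set of types of intensity at least $(2-2\epsilon_0)\nu N$ whose clauses all lie in $\mathcal D$. This set is determined by $x$, the chain $(V_l)$ and the kinds of the steps. Since $m$ is bounded and $d_1=o_k(1)$, there are at most $2^Ne^{o_k(1)N}$ choices. Again $(*)$ applies. ∎

Call $\Phi$ *regular* if it is satisfiable and clustered, has at most $2\alpha N$ clauses, and any $\zeta N$ variables occur in at most $\theta N/4$ clauses. The last condition fails with probability at most $e^{H_2(\zeta)N}(4ek\alpha\zeta/\theta)^{\theta N/4}$. We fix $\zeta>0$ so small that this decays exponentially. Then $\Phi$ is regular w.h.p. For a regular formula, $E_0(\Gamma)\le0=E_0(0)$.

### Localization in the clusters.—

We need a standard Agmon estimate; see [9,10] for related bounds.

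**Lemma 2.** *Let $\Phi$ be regular and $0\le\Gamma\le\Gamma_0$. Let $\psi$ be a real unit eigenvector of $H(\Gamma)$ restricted to any set, with eigenvalue $E\le\theta N/8$. Then $\psi^\circ=1[H_P\le\theta N/2]\,\psi$ satisfies $\|\psi-\psi^\circ\|\le2e^{-\zeta N}$.*

*Proof.* The set $\{H_P\le\theta N/4\}$ contains the solutions. Let $\ln f$ be the Hamming distance to it. The eigenvalue equation gives
$$\langle f\psi|H-E|f\psi\rangle=\Gamma\sum_{\{x,x'\}\text{ adjacent}}\psi(x)\psi(x')\big(f(x)-f(x')\big)^2\le\Gamma N\|f\psi\|^2,$$
because $(f(x)-f(x'))^2\le2f(x)f(x')$. Since $f=1$ where $H_P\le\theta N/4$,
$$\tfrac{\theta N}4\big(\|f\psi\|^2-1\big)\le\langle f\psi|H_P|f\psi\rangle\le(E+2\Gamma N)\|f\psi\|^2\le\tfrac{3\theta N}{16}\|f\psi\|^2 .$$
So $\|f\psi\|\le2$. By regularity, $f\ge e^{\zeta N}$ wherever $H_P>\theta N/2$. ∎

We use this in two ways. First, if $A$ is a cluster with $\Delta(A,\Gamma)\le\theta N/8$, then
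$$A^\circ=A\cap\{H_P\le\theta N/2\}\quad\text{satisfies}\quad\Delta(A^\circ,\Gamma)\le\Delta(A,\Gamma)+1. \tag{2}$$

Second, let $\psi$ be the ground state, and put $\psi_A=1_A\psi^\circ$. The vectors $(H-E_0)\psi_A$ have disjoint supports, so
$$\sum_A\|(H-E_0)\psi_A\|^2=\|(H-E_0)\psi^\circ\|^2=O(N^2e^{-2\zeta N}). \tag{3}$$
Also $\|(H-E_0)\psi_A\|\ge\Delta(A,\Gamma)\|\psi_A\|$. Let $\mathcal A(\Gamma)$ be the union of the clusters with $\Delta(A,\Gamma)<1$. It follows that
$$\|1_{\mathcal A(\Gamma)}\psi\|^2=1-O(N^2e^{-2\zeta N}). \tag{4}$$

### Condensation.—

We now bound the number of competing clusters. If there were very many, a new variable would be free in some of them and would gain an energy close to $\Gamma$. But clusters are small, so a typical variable gains much less.

Let $L$ be a set of literals on distinct variables. A formula is *pinned by $L$* if only configurations making all of $L$ true are allowed. Its Hamiltonian, clusters and excess energies are defined on this subcube. They depend only on $L$ and on the clauses containing no literal of $L$.

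For a density matrix $\rho$, put $\mathcal F(\rho)=\operatorname{Tr}H\rho-TS(\rho)$, where $S$ is the von Neumann entropy. Let $F(A)$ be the minimum of $\mathcal F$ over states supported in $A$, attained at $\rho_A$. Let $F_0$ be the minimum over all allowed states. With $y=\kappa/\Gamma$, define
$$Z=\sum_Ae^{-yF(A)},\qquad G(A)=e^{-yF(A)}/Z,\qquad W=Ze^{yF_0}.$$
At $T=0$ we have $G(A)=e^{-y\Delta(A,\Gamma)}/W$, so at most $We^{yu}$ clusters have excess energy at most $u$.

**Proposition 3.** *Fix $\Gamma>0$ and $0\le T\le1/y$, and put $C=\kappa+1+3yk\alpha$. Let $|V|\ge(1-\gamma)N$, let $L$ be a fixed set of at most $\gamma N$ pins, and let $1\le n\le\gamma N$. With probability at least $1-3e^{-n/10}-Ne^{-c_0N}$, the formula $\Phi_V$ pinned by $L$ is clustered and has $W\le e^{Cn}$.*

*Proof.* Delete $n$ unpinned variables, with their clauses, in uniformly random order. This gives formulas $\Phi_V=\Psi_n\supset\dots\supset\Psi_0$, with sums $Z_j$ and $W_j$. By Lemma 1, all are clustered except with probability $Ne^{-c_0N}$.

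Call a clustered formula *diffuse* if $Z>0$ and $\max_AG(A)\le e^{-\kappa}$. When $\Psi_{j-1}$ and $\Psi_j$ are both clustered, call step $j$

- a *jump* if $Z_j>e^{2\kappa/3}Z_{j-1}$;
- a *miss* if it is not a jump, although $\Psi_{j-1}$ is diffuse.

Let $v$ be the variable of step $j$.

*Jumps are rare.* Condition on $\Psi_n,\dots,\Psi_j$, so that $v$ is uniform among at least $N/2$ variables. We may assume $Z_j>0$. Tracing out $v$ from $\rho_A$ raises $\mathcal F$ by at most $\Gamma\langle X_v\rangle_A+T\ln2$. The projection of $A$ lies in one cluster of $\Psi_{j-1}$, and different $A$ give different clusters. By Jensen's inequality,
$$Z_j\le2e^{\kappa m_v}Z_{j-1},\qquad m_v=\sum_AG(A)\,|\langle X_v\rangle_A|\le1 . \tag{5}$$

For each spin, $\langle X_i\rangle_A^2\le1-\langle x_i\rangle_A^2$. The sum of the right side over $i$ is twice the mean distance between two independent measurements of $\rho_A$, hence at most $2d_1N$. So the mean of $m_v$ is at most $2\sqrt{2d_1}=o_k(1)$. A jump requires $m_v>\frac12$, and thus has conditional probability at most $1/10$.

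*Misses are rare.* Now condition on the order of the variables and on $\Psi_0,\dots,\Psi_{j-1}$, with $\Psi_{j-1}$ diffuse. In this part $A$, $G$ and $\rho_A$ refer to $\Psi_{j-1}$.

The clauses containing $v$ exactly once form a Poisson process of intensity $\Lambda\le k\alpha\le k2^k$. Their other $k-1$ literals are independent and uniform, and we count only these literals below. With probability $1-O(1/N)$, no clause containing $v$ repeats a variable.

Let $J=\lceil\sqrt k\rceil$, and choose a point $c_A$ in each cluster. A new clause is *weak for $A$* if it has fewer than $J$ true literals under $c_A$. Let $I_A$ indicate that no new clause is weak for $A$. Its mean $p_0\ge e^{-k2^k}$ does not depend on $A$. For $A\ne B$, the intensity of the clauses weak for both is at most
$$k2^k\,k^{2J}\Big(\frac{1-d_2}2\Big)^{k-1-2J}=o_k(1).$$
Hence $\mathbb E I_AI_B=(1+o_k(1))p_0^2$, and
$$\operatorname{Var}\sum_AG(A)I_A\le o_k(1)p_0^2+e^{-\kappa}p_0=o_k(1)p_0^2. \tag{6}$$

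Let $n_i(x)$ be the number of new clauses with exactly $i$ true literals under $x$, and put $Y_A=\operatorname{Tr}\rho_A(n_1+kn_0)$. A point $x\in A$ differs from $c_A$ on a fraction at most $2\lambda/k$ of the variables. Suppose a clause is not weak for $A$ and has at most one true literal under $x$. Then it has $k-2$ literals false under $x$, of which at least $J-1$ are true under $c_A$. Conditioning on $I_A=1$ just deletes the weak clauses, so
$$\mathbb E[Y_A\mid I_A=1]\le k\Lambda\cdot k\,2^{2-k}\binom k{J-1}\Big(\frac{2\lambda}k\Big)^{J-1}\le\frac{4k^3(2\lambda)^{J-1}}{(J-1)!}=o_k(1).$$
Combine this with (6) and the inequalities of Chebyshev and Markov. With probability at least $9/10$, no variable is repeated, and the clusters with $Y_A\le\frac18$ have total $G$-weight at least $p_0/4$.

Take such a cluster, and let $U=\{n_0=0\}$. A point $x\in U$ has at most $n_1(x)$ neighbors outside $U$. A point outside $U$ has at most $k$ neighbors in $U$. Delete the matrix elements of $\rho_A$ between $U$ and its complement. Since $2|\rho(x,x')|\le\rho(x,x)+\rho(x',x')$, this raises the energy by at most $\Gamma Y_A$. It does not lower the entropy.

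Write the result as $p\rho'+(1-p)\rho''$, with $\rho'$ supported in $U$, $\rho''$ outside $U$, and $p\ge\frac78$. Then
$$p\mathcal F(\rho')+(1-p)\mathcal F(\rho'')\le F(A)+\Gamma/8+T\ln2 .$$
As $\mathcal F(\rho'')\ge F(A)$, we get $\mathcal F(\rho')\le F(A)+\Gamma/7+T$.

Now add $v$ in the state $|+\rangle$ with $X_v=1$. This violates no new clause and gains $\Gamma$. The resulting state lies in one cluster of $\Psi_j$, and different $A$ give different clusters. Therefore
$$Z_j\ge\tfrac14p_0\,e^{6\kappa/7-1}Z_{j-1}>e^{2\kappa/3}Z_{j-1}.$$
So a miss has conditional probability at most $1/10$.

*Conclusion.* Apply Azuma's inequality backwards to the jumps and forwards to the misses. Except with probability $2e^{-n/10}$, there are at most $n/3$ of each. Some step $j$ is then neither, so $\Psi_{j-1}$ is not diffuse and $W_{j-1}\le e^\kappa$.

By (5), each step multiplies $Z$ by at most $2e^\kappa$. A step that adds $q$ clauses raises $F_0$ by at most $q-\Gamma$, as one sees by putting $v$ in the state $|+\rangle$. It thus multiplies $W$ by at most $2e^{yq}$. Except with probability $e^{-n}$, the $n$ steps add at most $3k\alpha n$ clauses. This gives $W\le e^{Cn}$. ∎

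*Proof of Theorem 4.* For *i)*, the eigenvectors with energy above $\theta N/8$ have total Gibbs weight at most $2^Ne^{-\theta N/(8T)}\le2^Ne^{-8\kappa N}$. With Lemma 2, the weight $p_{\rm out}$ outside all clusters is exponentially small.

Delete the matrix elements of the Gibbs state between different blocks, where the blocks are the clusters and the set of all remaining configurations. This costs an energy at most $2\Gamma N\sqrt{p_{\rm out}}=o(1)$, and does not lower the entropy. Let $\Sigma$ be the Shannon entropy of the block weights. We obtain
$$\sum_Ap_A\big(F(A)-F_0\big)\le T\Sigma+o(1).$$
The Gibbs variational inequality gives
$$\Sigma-y\sum_Ap_A\big(F(A)-F_0\big)\le\ln(1+W).$$
Since $yT\le\frac12$, we have $\Sigma\le2\ln(1+W)+o(1)$. Now use Proposition 3 with $n=\lceil10\ln N\rceil$.

For *ii)*, add $q$ random clauses to reach the density $2^k\ln2-k$. The formula stays satisfiable w.h.p., while each solution survives with probability at most $e^{-q2^{-k}}$. So w.h.p. $\Phi$ has at least $\frac12e^{q2^{-k}}\ge2^{(1-a'-o_k(1))N}$ solutions. No configuration has Gibbs weight above the inverse of this number. A cluster has at most $e^{H_2(d_1)N}=e^{o_k(1)N}$ points, and the claim follows. ∎

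### Sensitivity to pinning.—

The next result says that $n$ random pins displace all nearly optimal clusters. The energy scale and the exponent are both linear in $n$, with a constant independent of $n/N$. The proof uses the positive correlation of events along a reversible chain of instances, a device of Huang and Sellke [14].

**Proposition 4.** *Fix $\Gamma_1,\Gamma_2>0$. There is $c_1>0$ such that the following holds for every fixed $\delta\in(0,\gamma]$ and $N$ large. Let $n=\lfloor\delta N\rfloor$, $|V|\ge(1-\gamma)N$ and $\Psi=\Phi_V$. Let $L$ consist of $n$ uniform literals on distinct variables of $V$. With probability at least $1-e^{-c_1n}$, the formula $\Psi$ is clustered, and there is no pair consisting of*

- *a cluster of $\Psi$ with excess energy at most $c_1n$ at $\Gamma_1$, and*
- *a cluster of $\Psi$ pinned by $L$ with excess energy at most $c_1n$ at $\Gamma_2$,*

*at distance at most $d_1N$ from each other.*

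*Proof.* Draw a cluster of $\Psi$ from the law $G$ at $\Gamma_1$ and $T=0$, and let $x$ be a uniform point in it. Draw $x'$ in the same way from the pinned formula at $\Gamma_2$. If a formula is not clustered or has no cluster, its point is undefined.

Put $\omega=(\Psi,x)$ and $\omega'=(L,\Psi^L,x')$, where $\Psi^L$ lists the clauses containing no literal of $L$. Say that $\omega$ and $\omega'$ are *linked* if both points are defined and are within distance $3d_1N$. Let $p$ be the probability of this event.

Choose a power of two $m$ with $18N\le mn<36N$. Consider the Markov chain
$$\omega_0,\ \omega_1',\ \omega_1,\ \dots,\ \omega_m',\ \omega_m$$
in which each neighboring pair has the law of $(\omega,\omega')$. Given the middle term, the two halves, read outwards, are independent and identically distributed. By Cauchy–Schwarz, the probability that all neighbors are linked is at least the square of that probability for one half. Iterating, it is at least $p^{2m}$.

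In this chain the sets $L_1,\dots,L_m$ are independent, and $\Psi_i$ arises from $\Psi_{i-1}$ by resampling the types that meet $L_i$. Given these sets, $(\Psi_0,\Psi_i)$ is a pair as in Lemma 1, with $R=L_1\cup\dots\cup L_i$.

Each $L_i$ avoids a given set of at least $|V|/2$ literals with probability at most $(7/8)^n$. So the hypothesis of Lemma 1 *ii)* holds for $i=m$, except with probability $4^N(7/8)^{mn}\le e^{-N}$.

Suppose that all neighbors are linked, and that the conclusions of Lemma 1 hold for these pairs. Consecutive points $x_{i-1},x_i$ are within $6d_1N$. Since $7d_1<d_2$, part *i)* shows by induction that every $x_i$ is within $d_1N$ of $x_0$. For $i=m$ this contradicts part *ii)*. Hence
$$p^{2m}\le(m+1)e^{-c_0N}+e^{-N}\le e^{-c_0N/2},\qquad\text{so}\qquad p\le e^{-c_0n/144}.$$

Apply Proposition 3 to both formulas, with $\lfloor c'n\rfloor$ in place of $n$. For a small $c'$ independent of $\delta$, both are clustered and have $W\le e^{c_0n/1000}$, except with probability $e^{-c'n/20}$.

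If this holds and a forbidden pair of clusters exists, that pair is drawn with probability at least
$$\exp\big[-c_0n/500-(\kappa/\Gamma_1+\kappa/\Gamma_2)c_1n\big]\ge e^{-c_0n/288},$$
for $c_1$ small. Drawing it links $\omega$ and $\omega'$. The proposition therefore fails with probability at most $pe^{c_0n/288}+e^{-c'n/20}$. This is at most $e^{-c_1n}$ for $c_1$ small. ∎

### Trees that sense the field.—

By a *tree* we mean a $k$-SAT formula whose factor graph is a tree. It has $m$ clauses, $b$ inner variables, and $r$ further variables that carry the *root literals*. Note that $b+r=m(k-1)+1$. Its Hamiltonian $H_{\mathcal T}$ is the number of violated clauses minus $\Gamma\sum_{\rm inner}X_i$.

Let $u$ be a function of the root spins. The tree *acts as $u$ within $\epsilon$* at $\Gamma$ if there are a number $e$ and a unit vector $g$ of the inner spins such that, as operators,
$$H_{\mathcal T}\ge e+u-\epsilon,\qquad\langle g|H_{\mathcal T}|g\rangle\le e+u+\epsilon .$$

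Suppose that $\Phi$ consists of a formula $\Psi$ on $V$ and $n$ such trees, with roots in $V$ and inner variables outside $V$. Let $H_{\rm eff}$ be the Hamiltonian of $\Psi$ plus the $n$ functions $u$. Let $\bar B$ be the projection on $V$ of a set $B$ of configurations. The first inequality bounds $E(B,\Gamma)$ from below, and the second bounds $E_0(\Gamma)$ from above. The excess energy for $H_{\rm eff}$ thus satisfies
$$\Delta_{\rm eff}(\bar B,\Gamma)\le\Delta(B,\Gamma)+2\epsilon n. \tag{7}$$

Our trees use order by disorder [15]: a variable prefers the value that leaves its neighbors free. They are perturbative gadgets used in many weak parallel copies, as in [16].

**Lemma 5.** *Let $\epsilon>0$.*

*i) For $0<\Gamma_1<\Gamma_2$ and $w>0$, some tree with one root $\ell$ acts, within $\epsilon$, as $0$ at $\Gamma_1$ and as $w\,1[\ell\text{ false}]$ at $\Gamma_2$.*

*ii) For $\Gamma>0$, some tree with $k(k-1)$ roots acts as $0$ within $\epsilon$ at $\Gamma$, and has a violated clause whenever all its roots are false.*

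*Proof.* Asymptotics in this proof are for $D\to\infty$ at fixed $\Gamma>0$.

*Stars.* A star on a variable $z$ consists of $D$ clauses, each containing $z$ and $k-1$ fresh leaves. Up to a constant, its Hamiltonian is
$$K=-\Gamma X_z+K_0+1[z\text{ false}]\,\mathcal N .$$
Here $K_0=\Gamma\sum_{\rm leaves}(1-X_i)$, and $\mathcal N$ counts the clauses whose leaves are all false.

The operator $K_0+\mathcal N$ is a sum of $D$ identical, strictly positive operators on disjoint sets of spins. So $K_0+\mathcal N\ge2Dw_0$ for some $w_0=w_0(\Gamma)>0$. In the blocks "$z$ true" and "$z$ false",
$$K\ge\big(K_0-\Gamma^2/(Dw_0)\big)\oplus Dw_0 .$$
The lowest eigenvalue $E$ of $K$ therefore lies in $[-O(1/D),0]$. For $D$ large the gap above it is at least $\Gamma$, and
$$K-E+1\ge Dw_0\,1[z\text{ false}]. \tag{8}$$

Write the ground state as $(\varphi,\chi)$ in these blocks. Then
$$(K_0-E)\varphi=\Gamma\chi,\qquad\chi=\Gamma(K_0+\mathcal N-E)^{-1}\varphi .$$
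The second equation gives $\|\chi\|=O(1/D)$. The first then gives $\varphi=|+\rangle+O(1/D)$, where $|+\rangle$ is the uniform state of the leaves.

In the state $|+\rangle$, the variable $\mathcal N$ is binomial with mean $\bar D=2^{1-k}D$. Hence $(K_0+\mathcal N-E)|+\rangle=\bar D|+\rangle+O(\sqrt D)$. Applying the inverse, whose norm is $O(1/D)$, we find $\chi=(\Gamma/\bar D)|+\rangle+O(D^{-3/2})$. So $z$ is false with probability $(1+o(1))(\Gamma/\bar D)^2$.

*Probes.* A probe of order $j\in\{1,2\}$ on $\ell$ is a clause made of $\ell$, of $j$ fresh variables carrying stars, and of $k-1-j$ fresh leaves. Up to a constant, its Hamiltonian is $K'+1[\ell\text{ false}]\,Q$. Here $Q$ projects on the other $k-1$ literals being false. The operator $K'\ge0$ has a null vector $g$ and gap at least $\Gamma$. By (8), $K'+1\ge Dw_0Q$. Moreover
$$q_j:=\langle g|Q|g\rangle=(1+o(1))\,2^{j+1-k}(\Gamma/\bar D)^{2j}.$$

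Let $\phi=\beta g+\phi_\perp$, with $\phi_\perp\perp g$, be a unit ground state of $K'+Q$. Its energy $q'$ is at most $q_j$, so $|\beta|^2\ge1-q_j/\Gamma$. With $\tau=(1+1/\Gamma)/(Dw_0)$ we have $\|Q\phi_\perp\|^2\le\tau\langle\phi|K'|\phi\rangle$. Therefore
$$|\beta|\sqrt{q_j}\le\|Q\phi\|+\sqrt{\tau\langle\phi|K'|\phi\rangle}\le\sqrt{(1+\tau)q'} .$$
Thus $q'=(1-o(1))q_j$, and the probe acts as $q_j1[\ell\text{ false}]$ within $o(q_j)$.

*Part i).* Let $w'=w/[\Gamma_2^2(\Gamma_2^2-\Gamma_1^2)]$. Attach $\lfloor w'2^{k-3}\bar D^4\rfloor$ probes of order 2 to $\ell$, and $\lfloor w'\Gamma_1^22^{k-2}\bar D^2\rfloor$ probes of order 1 to $\neg\ell$. Actions and errors add. Up to a constant, the tree acts as
$$w'\,\Gamma^2(\Gamma^2-\Gamma_1^2)\,1[\ell\text{ false}]$$
within $o(1)$, both at $\Gamma=\Gamma_1$ and at $\Gamma=\Gamma_2$.

*Part ii).* Take a central clause $\neg z_1\vee\dots\vee\neg z_k$. Give each $z_i$ a star, and one more clause made of $z_i$ and $k-1$ roots. If all roots are false, either one of these $k$ root clauses or the central clause is violated.

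Let $g$ and $e$ be the ground state and energy of the tree without its root clauses. The root clauses are nonnegative, so $H_{\mathcal T}\ge e$. The central clause costs at most 1, so each star has $\langle K-E\rangle\le1$ in the state $g$. By (8), each $z_i$ is false with probability at most $2/(Dw_0)$. Hence $\langle g|H_{\mathcal T}|g\rangle\le e+2k/(Dw_0)$. ∎

The second tree is a local version of the competition between energy and entropy in [6]. The ground state violates the central clause in order to free the leaves, and no solution can do so.

Next we find these trees in $\Phi$, attached at nearly independent places.

**Lemma 6.** *For $\eta>0$ and $r\ge1$ there is $\bar d$ such that the following holds for every tree with $r$ roots, every small enough $\delta>0$, and $n=\lfloor\delta N\rfloor$.*

*For each $V$ of size $N-nb$, let $L$ be a uniform sequence of $nr$ literals on distinct variables of $V$. Let $\mathcal E_V$ be an event for $(\Phi_V,L)$ of probability at most $e^{-3\eta n}$. Then, except with exponentially small probability, the Poisson formula $\Phi$ consists of some $\Phi_V$ and $n$ disjoint copies of the tree with roots $L$, where $(\Phi_V,L)\notin\mathcal E_V$ and each root variable lies in at most $\bar d$ clauses of $\Phi_V$.*

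*Proof.* A *copy* maps the inner variables to variables and the roots to literals, all on distinct variables. We require that the clauses of $\Phi$ containing an inner variable be exactly the images of the clauses of the tree, each occurring once. The expected number of copies is
$$(1+o(1))N^b(2N)^r\mu^me^{-k\alpha b}=(1+o(1))\,\varrho N,\qquad\varrho=2^r(\alpha2^{-k})^me^{-k\alpha b}.$$

A copy is *admissible* if each root variable lies in at most $\bar d$ other clauses. These $r$ numbers are asymptotically independent and Poisson with mean $k\alpha$. Choose $\bar d$, independently of the tree, so that a copy is admissible with limiting probability at least $e^{-\eta/2}$.

All variables of an admissible copy have bounded degree. So each variable lies in a bounded number of admissible copies, and adding one clause changes their total by a bounded amount. By the bounded differences inequality there are at least $e^{-3\eta/4}\varrho N$ of them, except with exponentially small probability. Each meets a bounded number of others. For $\delta$ small, there are then at least $(e^{-\eta}\varrho N)^n$ ordered $n$-tuples of disjoint admissible copies.

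On the other hand, the types that meet the inner variables are independent of $\Phi_V$. The expected number of ordered $n$-tuples of disjoint copies with $(\Phi_V,L)\in\mathcal E_V$ is therefore at most
$$N^{nb}(2N)^{nr}\mu^{nm}\,e^{-\alpha N[1-(1-nb/N)^k]}\,e^{-3\eta n}\le\big(\varrho N\,e^{\alpha k^2b^2\delta-3\eta}\big)^n\le(e^{-2\eta}\varrho N)^n,$$
for $\delta$ small. By Markov's inequality, except with probability $e^{-\eta n}$, there are fewer than $(e^{-\eta}\varrho N)^n$ such tuples. Some admissible tuple then avoids $\mathcal E_V$. ∎

### Chaos and level crossings.—

*Proof of Theorem 1.* We show that, in the Poisson ensemble, it is exponentially unlikely that $\Phi$ is regular and the conclusion fails.

*The case $\Gamma_1>0$.* Choose the constants in the following order.

1. Take $c_1$ from Proposition 4.
2. Take $\bar d$ from Lemma 6, with $\eta=c_1/3$ and $r=1$.
3. Take the tree of Lemma 5 *i)*, with $w=\max(2\bar d,\,8\Gamma_2^2/c_1)$ and $\epsilon=c_1/8$.
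4. Take $\delta$ small enough for Lemma 6, with $\delta b\le\gamma$ and $\delta\max(\bar d,c_1)\le\theta/2$.

By Lemma 6, we may assume that $\Phi$ consists of $\Psi=\Phi_V$ and $n$ trees with roots $L$, that $(\Psi,L)$ satisfies the conclusion of Proposition 4, and that the roots have degree at most $\bar d$ in $\Psi$.

Suppose a cluster $A$ of $\Phi$ has excess energy at most $c_1n/4$ at both fields. Let $B$ be the projection of $A^\circ$ on $V$. It has diameter at most $d_1N$, and its points violate at most $\theta N/2$ clauses of $\Psi$. By (2) and (7), $\Delta_{\rm eff}(B,\Gamma_i)\le c_1n/2+1$ for $i=1,2$.

At $\Gamma_1$, the operator $H_{\rm eff}$ is the Hamiltonian of $\Psi$. So $B$ lies in a cluster of $\Psi$ with excess energy at most $c_1n$.

At $\Gamma_2$, the operator $H_{\rm eff}$ also has a penalty $w$ for each false literal of $L$. Let $H^L$ be the Hamiltonian of $\Psi$ pinned by $L$, acting on the unpinned spins. Half of each penalty controls the transverse field on its root $i$:
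$$-\Gamma_2X_i+\tfrac w2\,1[\ell\text{ false}]\ge-2\Gamma_2^2/w .$$
The other half pays for the at most $\bar d$ clauses that become violated when $\ell$ is set to true. Hence $H_{\rm eff}\ge H^L\otimes1-c_1n/4$. Also, the ground state energy of $H_{\rm eff}$ is at most that of $H^L$.

Let $B'$ be obtained from $B$ by setting all of $L$ to true. Its points are low, because $\bar dn\le\theta N/2$, and its diameter is at most $d_1N$. So $B'$ lies in a cluster of the pinned formula, with excess energy at most $3c_1n/4+1\le c_1n$. The distance from $B$ to $B'$ is at most $n\le d_1N$. This contradicts Proposition 4, and proves the theorem with $c=c_1\delta/5$.

*The case $\Gamma_1=0$.* Here $\Delta(A,0)=\min_AH_P$. Put $r=k(k-1)$ and $\pi=8^{-r}$. Let $n=\lfloor\delta N\rfloor$ with $\delta r\le\frac14$, and let $\Psi=\Phi_V$ with $|V|\ge(1-\gamma)N$. Divide a uniform sequence $L$ of $nr$ literals on distinct variables into $n$ groups of $r$.

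We claim that there are $c_1>0$, independent of $\delta$, and $c=c(\delta)>0$, such that the following has probability at least $1-e^{-c_1n}$:

$(**)$ $\Psi$ is clustered. Moreover, if $x$ violates at most $cN$ clauses of $\Psi$ and lies in a cluster with excess energy at most $c_1n$ at $\Gamma_2$, then more than $\pi n/2$ groups are entirely false under $x$.

Apply Proposition 3 at $\Gamma_2$, with $\lfloor c'n\rfloor$ in place of $n$. If $c'$ and $c_1$ are small, there are at most $We^{yc_1n}\le e^{\pi n/32}$ such clusters, except with probability $e^{-c'n/20}$. We may also assume that $\Psi$ has at most $2\alpha N$ clauses and satisfies Lemma 1 *iii)*. For $c\le\theta$ small enough, there are at most $e^{\pi n/32}$ sets $\mathcal D$ of at most $cN$ clauses.

Fix a cluster and a set $\mathcal D$ such that the cluster contains solutions of $\Psi\setminus\mathcal D$. These solutions agree on at least $N/2$ variables. Given the previous literals, each literal of $L$ is false in all of them with probability at least $(N/2-nr)/(2N)\ge\frac18$. So the number of groups that are false in all of them dominates a binomial variable with parameters $n$ and $\pi$. It is at most $\pi n/2$ with probability at most $e^{-\pi n/8}$. A union bound proves the claim, after decreasing $c_1$.

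Now take the tree of Lemma 5 *ii)* at $\Gamma_2$, with $\epsilon=c_1/4$. Take $\delta$ small, and then $c<\delta\min(c_1,\pi)/2$ as in the claim. By Lemma 6 with $\eta=c_1/3$, we may assume that $\Phi$ consists of $\Psi$ and $n$ such trees, whose groups of roots satisfy $(**)$.

Suppose that $\Delta(A,\Gamma_2)\le cN$, and that some $x\in A$ has $H_P(x)\le cN$. By (7), the projection of $A$ lies in a cluster of $\Psi$ with excess energy at most $c_1n$. By $(**)$, the configuration $x$ violates a clause in each of more than $\pi n/2\ge cN$ trees. This is a contradiction. ∎

*Proof of Theorem 2.* Take $c_*=\zeta/2$. By Theorem 1, w.h.p. the sets $\mathcal A(\Gamma_1)$ and $\mathcal A(\Gamma_2)$ share no cluster, and neither contains a solution. Part *ii)* follows from (4).

For $\Gamma>0$ the ground state $\psi$ is unique by the Perron–Frobenius theorem, and so depends continuously on $\Gamma$. By (4), its weight on $\mathcal A(\Gamma_1)$ is close to 1 at $\Gamma_1$ and close to 0 at $\Gamma_2$. At some field in between, the weight is $\frac12$.

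At that field, put $\phi=1_{\mathcal A(\Gamma_1)}\psi^\circ$ and $\phi'=\psi^\circ-\phi$. These vectors are orthogonal, with squared norms $\frac12-o(1)$. By (3), $H-E_0$ maps each of them to a vector of norm $O(Ne^{-\zeta N})$. The min-max principle gives $E_1-E_0=O(Ne^{-\zeta N})$. ∎

### Annealing from the ground state.—

It remains to show that a schedule cannot carry the state out of $\mathcal A(\Gamma)$. This is the localization in energy of Yu and Wei [10], whose bounds depend on the maximal degree. We use an averaged form of the commutator estimate of [17] instead.

*Proof of Theorem 3.* Call a *term* either a clause or a single site. Let $w_j$ count the sequences made of a site followed by $j$ terms, where each term meets the variables seen before it.

Before step $l$, at most $kl$ variables have been seen. The next term is then one of at most $kl$ sites, one of at most $l$ clauses already used, or one of an expected number at most $\alpha k^2l$ of new clauses. Hence $\mathbb Ew_j\le N(\alpha k^2+k+1)^jj!$.

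Put $s=\sqrt{(\ln t_N)/N}$, which tends to 0. By Markov's inequality applied to the terms with $j\ge1$, w.h.p. $\sum_{j\ge0}s^jw_j/j!\le2N$. Expanding in nested commutators then gives
$$\Big\|e^{\tau H'}\Big(\sum_io_i\Big)e^{-\tau H'}\Big\|\le2N\max_i\|o_i\|,\qquad|\tau|\le s/2. \tag{9}$$
This holds for all single-spin operators $o_i$, and for $H'$ equal to $H_P$ or to any $H_t$.

Let $f(t)=\langle\psi_t|e^{sH_t}|\psi_t\rangle$, where $\psi_t$ is the evolving state. Only the explicit time dependence contributes to the derivative:
$$\dot f=\int_{-s/2}^{s/2}\big\langle e^{sH_t/2}\psi_t\big|\,e^{\tau H_t}\dot H_te^{-\tau H_t}\,\big|e^{sH_t/2}\psi_t\big\rangle\,d\tau .$$
By (9), $|\dot f|\le2sN\max_i\|\dot h_i\|\,f$. Since $f(0)\le1$, we get $f(t)\le e^{4s\Gamma_0N}$ at all times.

Differentiating $e^{\tau H_P}e^{-\tau H_t}$ in $\tau$ and using (9) gives $\|e^{sH_P/2}e^{-sH_t/2}\|\le e^{s\Gamma_0N}$. So $\langle\psi_t|e^{sH_P}|\psi_t\rangle\le e^{6s\Gamma_0N}$, and the configurations that are not low have weight at most $e^{-s\theta N/2}$.

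Every neighbor of $\mathcal A(\Gamma)$ outside $\mathcal A(\Gamma)$ is such a configuration. The weight on $\mathcal A(\Gamma)$ therefore changes at rate at most $2\Gamma_0Ne^{-s\theta N/4}$. With (4), the final weight outside $\mathcal A(\Gamma)$ is at most
$$O(N^2e^{-2\zeta N})+2\Gamma_0Nt_Ne^{-s\theta N/4}\le1/t_N,$$
because $sN/\ln t_N\to\infty$. By Theorem 1 for the fields $0$ and $\Gamma$, the set $\mathcal A(\Gamma)$ contains no configuration with $H_P\le cN$. ∎

### Conclusions.—

For random $k$-SAT with $k$ large, densities in the range (1) and fields $0<\Gamma\le\Gamma_0$, we have proved the following.

*i)* Different fields select different clusters, with an extensive energy penalty for keeping the old one.

*ii)* Exponentially small gaps occur in every fixed interval of fields, so they become dense as $N\to\infty$. For this model, that answers the question of [7].

*iii)* The ground state is far from all solutions, and annealing from it in subexponential time leaves an extensive number of clauses violated.

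*iv)* The Gibbs state is condensed for $T\le\Gamma/(2\kappa)$, including at densities where the classical model puts exponentially small weight on every cluster at every temperature.

The results have limits. We locate a small gap in each interval, and do not claim one at each fixed field, as was expected in [6]. The constant $c$ of Theorem 1 comes from very rare trees and is extremely small. We obtain neither the spacing of the crossings nor the scale of the last one, which is the point disputed in [4,5]. Theorem 3 does not cover evolutions that have already left the ground state when they reach weak fields. Finally, the trees have leaves, so the proof of chaos does not apply to regular ensembles or to formulas whose pure literals have been removed.
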